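\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\id}{\mathrm{id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ew}{\varepsilon}

\title{A Modularity Theorem for String Diagram Rewriting\\
with Connected Left-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric monoidal theories are often assembled from smaller ones, and one would
like to check confluence one component at a time. For terms, Toyama's theorem
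permits this. For string diagrams without a Frobenius structure there is an
obstacle: a rewrite can disable a disjoint rewrite by creating a path. We prove
that the sum of two confluent and normalising systems is nevertheless confluent and
normalising, provided that left-hand sides are connected as undirected graphs. These
properties are understood over all extensions of the signature. Neither connectedness
nor normalisation can be dropped. In particular, we construct two finite, terminating
and confluent systems, each with a polynomial-time word problem, whose sum has an
undecidable word problem. Our method also shows that Frobenius semi-algebras, theories
with cups and caps, and props of qubit unitaries containing CNOT have no confluent and
normalising presentation with connected left-hand sides, even an infinite one.
\end{abstract}

\section{Introduction}

\subsection{Rewriting Theory and Modularity}

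A rewriting system is \textbf{confluent} if any two reducts of an object have a
common reduct. It is \textbf{normalising} if every object has an irreducible reduct,
and \textbf{terminating} if there is no infinite chain of rewrites. In a confluent
and normalising system every object has exactly one normal form, so an equation can
be tested by normalising its two sides.

The simplest way to combine two systems is their \textbf{sum}, that is, their union
over disjoint signatures. A property is \textbf{modular} if it passes from the
summands to the sum. For terms, confluence is modular by a theorem of
Toyama~\cite{Toyama}, and decidability of the word problem is modular by a theorem of
Pigozzi~\cite{Pigozzi}. These results are the reason why one can treat the components
of an algebraic theory separately.

\subsection{String Diagram Rewriting}

For string diagrams, the sum of two systems presents the coproduct of two props. It
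is the starting point of the compositional approach to diagrammatic
theories~\cite{Lack,Zanasi}. Bonchi et al.~\cite{SDRT2} identified rewriting in a
free prop with \textbf{convex} rewriting of hypergraphs: a rule applies only if no
path leads from an output of its match back to an input.

Convexity is automatic for \textbf{left-connected} rules, whose left-hand sides have
a directed path from every input to every output. For these rules, Matsui et
al.~\cite{Matsui} automated the enumeration of critical pairs and showed that it
suffices to glue hyperedges. Modularity is easy in this case, since rewrites over
disjoint signatures commute.

Matsui et al.\ propose to go beyond left-connected rules. There the situation
changes. As Bonchi et al.\ observed~\cite{SDRT2}, a rewrite can create a path that
destroys the convexity of a distant match. Two systems with no generator in common
can therefore interfere, and the general confluence criterion of~\cite{SDRT3} has to
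examine pairs of rewrites that share no hyperedge. We ask how much harm this
interference can do when each system is confluent on its own.

\subsection{Contributions}

Call a system \textbf{connected} if its left-hand sides are connected when directions
are ignored. Such rules can be blocked, can create paths, and can have bare wires on
the right. Throughout the paper, confluence, normalisation and termination refer to
diagrams that may contain additional generators, just as terms may contain variables.
A modularity theorem needs this convention, since the second summand may have
generators and no rules (Ex.~\ref{ex:snake}).

The main idea is to let a system interfere with \emph{itself}. Suppose that
normalising a diagram creates a path. We wire two copies of the diagram together so
that either copy can be normalised, but normalising both would close a cycle. For a
connected system this contradicts confluence. Hence every new path is temporary. It
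remains to show that two systems cannot keep each other's temporary paths alive.

We obtain the following results.
\begin{itemize}
\item The sum of two connected, confluent and normalising systems is confluent and
normalising (Thm.~\ref{thm:main}). This also holds modulo equations such as
associativity and commutativity.
\item If one summand is allowed to be disconnected, or to be non-normalising, the sum
of two finite confluent systems with decidable word problems can have an undecidable
word problem (Thm.~\ref{thm:undecidable}). Thus the theorems of Toyama and Pigozzi
both fail for props.
\item In a connected confluent system, a normal form has the least path relation in
its equivalence class (Cor.~\ref{cor:least}). Consequently several standard props
have no connected, confluent and normalising presentation, on any set of generators
(Cor.~\ref{cor:nogo}).
\item For terminating confluent systems with arbitrary left-hand sides (and no
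structural equations), we determine exactly which ones remain confluent in every sum
with a connected, terminating and confluent system. The criterion is one test per
rule (Thm.~\ref{thm:criterion}).
\end{itemize}

\paragraph{Organisation.}
Sec.~\ref{sec:prelim} fixes the definitions. Sec.~\ref{sec:paths} studies paths in
normal forms, and Sec.~\ref{sec:main} proves the modularity theorem.
Sec.~\ref{sec:undec} constructs the undecidable sums. Sec.~\ref{sec:criterion} treats
terminating systems, and Sec.~\ref{sec:conclusion} lists remaining questions.

\paragraph{Related work.}
For terms, termination is not modular~\cite{Toyama2}. It becomes modular for
left-linear confluent systems~\cite{TKB} and for non-duplicating
systems~\cite{Rusinowitch}. Our Prop.~\ref{prop:termination} is a simple analogue of
the latter result. Plump~\cite{Plump} studies modular termination of double pushout
rewriting, where there is no convexity condition. Keeping track of the paths supplied
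by a context is the idea behind the path extensions of~\cite{SDRT3} and the
transferences of Hellstr\"om~\cite{Hellstrom}; our frames are a version of it. A
restriction on the creation of paths also appears, as a hypothesis, in Hellstr\"om's
treatment of sharp rules. Here we derive such a restriction from confluence. The
circuit in Cor.~\ref{cor:nogo}, and the fact that its two missing paths cannot be
avoided simultaneously, come from the study of causal decompositions by Lorenz and
Barrett~\cite{LB}.

\section{Convex Rewriting and Sums of Systems}\label{sec:prelim}

We write $f;g$ for composition in diagrammatic order and $\otimes$ for the monoidal
product. The transitive closure of a relation $F$ is $F^+$.

\subsection{Diagrams and Paths}

A \textbf{signature} is a set of generators $g\colon m\to n$, possibly infinite. A
\textbf{diagram} is a monogamous acyclic cospan of hypergraphs labelled by
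generators, taken up to isomorphism~\cite{SDRT2}. We call its nodes \textbf{wires}.
Thus each wire begins at exactly one input position or target of a hyperedge, and ends
at exactly one output position or source of a hyperedge. Diagrams are the morphisms
of the free prop on the signature. A wire is \textbf{bare} if it is both an input and
an output.

\begin{definition}[Paths and connectedness]
A \textbf{path} follows wires forwards and may cross a hyperedge from any source to
any target. A single wire counts as a path. The \textbf{path relation} $\pi(G)$
consists of the pairs $(i,j)$ such that $G$ has a path from input $i$ to output $j$.

A diagram is \textbf{strongly connected} if $\pi(G)$ contains all pairs. It is
\textbf{connected} if it has a hyperedge, has no bare wire, and any two hyperedges are
linked by a chain of shared wires, regardless of direction.
\end{definition}

\subsection{Convex Rewriting}

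A \textbf{rule} $L\multimap R$ is a pair of diagrams of the same type such that $L$
has a hyperedge and no bare wire. It gives the \textbf{steps}
\[
A;(\id\otimes L);B\ \To\ A;(\id\otimes R);B .
\]
A \textbf{match} of $L$ in $G$ is a morphism of labelled hypergraphs that is injective
on hyperedges. It is \textbf{blocked} if some path of $G$ leads from an output of $L$
to an input of $L$. The unblocked matches are the convex matches of Bonchi et al.
They prove that steps are exactly the replacements of $L$ by $R$ at these
matches~\cite{SDRT2}.

A \textbf{structural equation} is an equation between two diagrams of the same type
that are both connected and strongly connected. Associativity, commutativity and the
Yang--Baxter equation are examples. A match of either side is never blocked, since a
blocking path would close a cycle. Replacing one side by the other neither creates
nor destroys paths between the remaining hyperedges and interface positions.

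\begin{definition}[Systems]\label{def:system}
A \textbf{system} $\cR$ consists of a signature $\Sigma$, a set of rules over
$\Sigma$, and a possibly empty set of structural equations over $\Sigma$. It is
\textbf{connected} if all left-hand sides are connected.

The system acts on diagrams over every signature containing $\Sigma$. Hyperedges
labelled outside $\Sigma$ are \textbf{inert}. Diagrams are identified modulo the
structural equations, and $G\To H$ means that there is a step between representatives.
We call $\cR$ confluent, normalising or terminating if $\To$ has this property on all
these diagrams.
\end{definition}

The system \textbf{presents} the prop of diagrams over $\Sigma$ modulo the equivalence
generated by $\To$. Its \textbf{word problem} asks whether two diagrams are
equivalent. The \textbf{sum} $\cR_1+\cR_2$ is obtained by taking disjoint unions of
signatures, rules and structural equations.

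Inert hyperedges survive every step, and their labels do not affect which steps are
possible. We can therefore follow them along a derivation by giving them pairwise
distinct labels. We can also add a wire between two of them, by enlarging their
types, as long as no cycle results.

\begin{example}\label{ex:snake}
Inert hyperedges matter. Take $c\colon0\to2$, $k\colon2\to0$ and the terminating rule
\[
(\id\otimes c);(k\otimes\id)\ \multimap\ \id .
\]
Distinct matches are disjoint. Over $\{c,k\}$, two steps commute unless their matches
form one closed loop, and then both steps give the same diagram. So the rule is
confluent over its own signature. Now put inert hyperedges $f,g\colon1\to1$ on the two
wires joining the matches of such a loop. The two steps give different irreducible
diagrams, one containing $f;g$ and the other $g;f$.
\end{example}

We use two standard facts. A terminating relation is confluent if every two steps
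from a common source are joinable (Newman~\cite{Newman}). The union of two confluent
relations is confluent if any step of the first and any step of the second from a
common source can be completed to a commuting square of single steps
(Hindley--Rosen~\cite{Rosen}).

\section{Paths in Normal Forms}\label{sec:paths}

A single step of a confluent system may create a path. We show that, for a connected
system, the path cannot survive to a normal form.

\begin{theorem}\label{thm:paths}
Let $\cR$ be connected and confluent, and let $G\To^*N$ with $N$ irreducible. Let
$m,m'$ be inert hyperedges of $G$. If $N$ has a path from $m$ to $m'$, then so does
$G$.
\end{theorem}

\begin{proof}
Suppose that $G$ has no such path. We have $m\ne m'$, since $N$ is acyclic. For
reducts $G_1,G_2$ of $G$, let $D(G_1,G_2)$ be obtained from $G_1\otimes G_2$ by
labelling all inert hyperedges distinctly and adding two wires
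\[
m'_1\longrightarrow m_2,\qquad m'_2\longrightarrow m_1,
\]
where the subscripts indicate the copy.

A path that leaves the first copy and returns to it must cross the second copy from
$m_2$ to $m'_2$. This is impossible when $G_2=G$. Hence $D(G_1,G)$ is acyclic, and
every step of $G_1$ is a step of $D(G_1,G)$. The same holds with the copies exchanged.
Therefore
\[
D(G,G)\To^*D(N,G)\qquad\text{and}\qquad D(G,G)\To^*D(G,N).
\]

Left-hand sides and sides of structural equations are connected and contain no inert
hyperedge. So every match in $D(G_1,G_2)$ lies in one copy, and if it is unblocked then
it is unblocked in that copy. As $N$ is irreducible, every reduct of $D(N,G)$ has the
form $D(N,G')$ and contains a path from $m_1$ to $m'_1$. Likewise, every reduct of
$D(G,N)$ contains a path from $m_2$ to $m'_2$. By confluence there is a common reduct.
It contains both paths, and these form a cycle with the two added wires. This is a
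contradiction.
\end{proof}

\begin{corollary}\label{cor:least}
Let $\cR$ be connected and confluent. If $N$ is irreducible and $G$ is equivalent to
$N$, then $\pi(N)\subseteq\pi(G)$.
\end{corollary}

\begin{proof}
Confluence gives $G\To^*N$. Close each input with an inert hyperedge $0\to1$ and each
output with an inert hyperedge $1\to0$. This does not change the available steps, so
Thm.~\ref{thm:paths} applies.
\end{proof}

Substituting diagrams for generators never enlarges the path relation. The corollary
therefore gives an obstruction that does not depend on the choice of generators.

\begin{corollary}\label{cor:nogo}
None of the following props is presented by a connected, confluent and normalising
system, whatever its signature, its structural equations and its number of rules.
\begin{enumerate}
\item Any prop with morphisms $c\colon0\to2$ and $k\colon2\to0$ such that
$(\id\otimes c);(k\otimes\id)=\id$.
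\item The prop of Frobenius semi-algebras, generated by an associative
$\mu\colon2\to1$ and a coassociative $\delta\colon1\to2$ subject to
\[
(\delta\otimes\id);(\id\otimes\mu)\ =\ \mu;\delta\ =\ (\id\otimes\delta);(\mu\otimes\id).
\]
\item Any sub-prop of the prop of unitary operators on qubits that contains CNOT. This
includes CNOT circuits, reversible circuits and Clifford circuits.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume in each case that such a system exists.

(1) The bare wire $\id$ is irreducible and has a path. Whatever diagrams represent $c$
and $k$, the equivalent diagram $(\id\otimes c);(k\otimes\id)$ has none. This
contradicts Cor.~\ref{cor:least}.

(2) The first of the three displayed diagrams lacks the pair $(2,1)$, and the last
lacks $(1,2)$. The normal form of this morphism therefore lacks both. Expressing its
generators through $\mu$ and $\delta$ gives a diagram over $\{\mu,\delta\}$ that lacks
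both and equals $\mu;\delta$. But the three displayed diagrams are closed under the
defining equations, and each has at least one of the two pairs.

(3) Let $U$ act on basis states by $(u,v,w)\mapsto(u\oplus v,\,v,\,w\oplus v)$. It is
the composite of two CNOT gates in either order. One order lacks the pair $(1,3)$ and
the other lacks $(3,1)$, so the normal form $N$ of $U$ lacks both. Outputs $1$ and $3$
depend on input $2$, so $\pi(N)$ contains $(2,1)$ and $(2,3)$.

Every generator has as many sources as targets. Follow input $2$ through hyperedges
$1\to1$ to the first hyperedge $g$ with at least two sources. Every path from input
$2$ to an output crosses $g$, so $g$ reaches outputs $1$ and $3$. Follow another source
of $g$ backwards until an input is reached. By acyclicity this is not input $2$. Hence
$\pi(N)$ contains $(1,3)$ or $(3,1)$, a contradiction.
\end{proof}

Bonchi et al.~\cite{SDRT2} showed that one particular terminating system for Frobenius
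semi-algebras is not confluent. By (2), no connected system can repair this in the
sense of Def.~\ref{def:system}.

\section{A Modularity Theorem}\label{sec:main}

Fix systems $\cR_1$ and $\cR_2$ over disjoint signatures $\Sigma_1$ and $\Sigma_2$.
They interact in two ways. A bare wire in a right-hand side of one system can make two
hyperedges of the other adjacent. A step of one system can also block or unblock a
match of the other. We first isolate the former effect by inserting markers, and then
analyse the latter.

\subsection{Separated Diagrams}

Let $\bullet\colon1\to1$ be a new inert generator, whose occurrences we call
\textbf{markers}. Hyperedges labelled in $\Sigma_2$ have colour $2$. All other
non-marker hyperedges, and all interface positions, have colour $1$.

\begin{definition}[Separated diagrams]
A diagram is \textbf{separated} if its wires can be coloured so that
\begin{enumerate}
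\item each wire has the colour of every non-marker hyperedge and interface position
that it touches;
\item the two wires of each marker have different colours.
\end{enumerate}
We write $X\rhd Y$ if $Y$ results from $X$ by erasing two consecutive markers. We write
$|X|$ for the result of erasing all markers. For a diagram $G$ without markers,
$G^\bullet$ is obtained by placing one marker on each wire whose ends have different
colours.
\end{definition}

The colouring is unique, and $G^\bullet$ is separated. In the following, $\To$ refers
to the sum.

\begin{proposition}\label{prop:markers}
Separated diagrams are closed under $\To$ and $\rhd$. Moreover:
\begin{enumerate}
\item $X\To Y$ implies $|X|\To|Y|$, and $X\rhd Y$ implies $|X|=|Y|$;
\item $X\rhd^*|X|^\bullet$, and hence $\rhd$ is confluent;
\item if $G\To H$, then $G^\bullet\To Y\rhd^*H^\bullet$ for some $Y$;
\item if $X\To Y$ and $X\rhd X'$, then $Y\rhd Y'$ and $X'\To Y'$ for some $Y'$.
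\end{enumerate}
\end{proposition}

\begin{proof}
A left-hand side of $\cR_i$ has no bare wire, so all wires of its match have colour
$i$. Giving the new wires colour $i$ keeps the diagram separated. The same holds for
structural equations. Erasing two consecutive markers joins wires of equal colour.

Erasing markers preserves matches and does not change whether they are blocked. This
gives (1). The number of markers on a wire of $|X|$ is odd exactly when its ends have
different colours, which gives (2). The internal wires of a match join hyperedges of
one colour and receive no marker in $G^\bullet$. Together with (2), this gives (3).
Finally, no match contains a wire between two markers. So two consecutive markers
survive every step and every structural equation, and erasing them leaves these
available. This gives (4).
\end{proof}

A separated diagram has two \textbf{parts}. The part of colour $i$ consists of the
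hyperedges and wires of colour $i$ together with all the markers. The remaining wire
of each marker is left dangling, as part of the interface. A step of $\cR_i$ is a step
of the part of colour $i$ and leaves the other part unchanged.

\begin{proposition}\label{prop:termination}
The sum of two terminating systems is terminating.
\end{proposition}

\begin{proof}
By Prop.~\ref{prop:markers}(3), an infinite derivation lifts to a sequence of steps and
erasures on separated diagrams, with infinitely many steps. No step creates a marker,
so there is a point after which no erasure occurs. After it, infinitely many steps
have the same colour $i$. They form an infinite $\cR_i$-derivation of the part of
colour $i$.
\end{proof}

\subsection{Frames}

For the rest of this section, assume that $\cR_1$ and $\cR_2$ are connected, confluent
and normalising. Fix a separated diagram and label its markers distinctly. Let $M$ be
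the finite set of its markers. We write this diagram and its $\To$-reducts as pairs
$Z=(P,Q)$, where $P$ is the part of colour $1$ and $Q$ the part of colour $2$.

Let $\rho(P)\subseteq M\times M$ consist of the pairs of markers joined by a path in
$P$, and define $\rho(Q)$ likewise. The paths between markers in $Z$ are described by
the strict partial order
\[
C(Z)=(\rho(P)\cup\rho(Q))^+ .
\]
A pair in $\rho(P)$ starts at a marker whose outgoing wire has colour $1$, and a pair
in $\rho(Q)$ at one whose outgoing wire has colour $2$. These colours never change.
Hence
\begin{equation}\label{eq:disjoint}
\rho(P)\cap\rho(Q)=\emptyset
\end{equation}
even when $P$ and $Q$ belong to different reducts.

\begin{definition}[Frames]
A \textbf{frame} for a part $P$ is a relation $F$ on $M$ such that $\rho(P)\cup F$ is
acyclic. The diagram $P[F]$ is obtained from $P$ by adding a wire from $m$ to $m'$ for
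every $(m,m')\in F$. We write $P\To_FP'$ if $P[F]\To P'[F]$, and call $P$
\textbf{$F$-irreducible} if $P[F]$ is irreducible.
\end{definition}

Each relation $\To_F$ is confluent and normalising, because it is rewriting by one of
the summands over an extended signature. A step in a frame is also a step in every
smaller frame. Whether a match in $P$ is blocked in $(P,Q)$ depends on $Q$ only through
$\rho(Q)$. Thus the steps of $(P,Q)$ are exactly
\[
(P,Q)\To(P',Q)\ \text{ with }P\To_{\rho(Q)}P',\qquad
(P,Q)\To(P,Q')\ \text{ with }Q\To_{\rho(P)}Q'.
\]
The next proposition applies to parts of either colour.

\begin{proposition}\label{prop:frames}
Let $F$ be a frame for $P$.
\begin{enumerate}
\item If $P\To_FP'$ and $F'\subseteq(\rho(P)\cup F)^+$, then $P\To_{F\cup F'}P'$. In
particular, $\rho(P')\cup F\cup F'$ is acyclic.
\item If $P\To_F^*N$ and $N$ is $F$-irreducible, then
$\rho(N)\subseteq(\rho(P)\cup F)^+$.
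\end{enumerate}
\end{proposition}

\begin{proof}
Each wire added for $F'$ can be replaced by a path of $P[F]$. So these wires create
neither a cycle nor a blocking path, which proves (1). Statement (2) is
Thm.~\ref{thm:paths} applied to $P[F]\To^*N[F]$.
\end{proof}

\begin{proposition}\label{prop:normalising}
Every separated diagram has a $\To$-irreducible reduct.
\end{proposition}

\begin{proof}
We normalise the two parts alternately. After the first round we have $(P,Q)$ with $P$
being $\rho(Q)$-irreducible. Let $Q\To^*_{\rho(P)}Q'$ with $Q'$ being
$\rho(P)$-irreducible. By Prop.~\ref{prop:frames}(2), $C(P,Q')\subseteq C(P,Q)$.

Suppose that equality holds. Then $\rho(Q)\subseteq(\rho(P)\cup\rho(Q'))^+$. By
Prop.~\ref{prop:frames}(1), a step of $P$ in the frame $\rho(Q')$ would be a step in the
frame $\rho(Q)$. There is none, so $(P,Q')$ is irreducible. Otherwise the finite
relation $C$ has become strictly smaller, and we repeat the argument with the colours
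exchanged.
\end{proof}

\subsection{Uniqueness of Normal Forms}

It remains to exclude a deadlock, in which each part keeps a path only because a path
of the other part blocks its removal. For this we compare all diagrams in one fixed
frame, supplied by a normal form.

\begin{definition}
Let $Y=(P_Y,Q_Y)$ be irreducible. We say that $Y$ \textbf{governs} $Z=(P,Q)$ if
\[
C(Y)\subseteq C(Z),\qquad P\To^*_{C(Y)}P_Y,\qquad Q\To^*_{C(Y)}Q_Y .
\]
\end{definition}

Clearly $Y$ governs itself. The part $P_Y$ is $\rho(Q_Y)$-irreducible and $Q_Y$ is
$\rho(P_Y)$-irreducible, so both are $C(Y)$-irreducible.

\begin{proposition}\label{prop:forward}
If $Y$ governs $Z$ and $Z\To Z'$, then $Y$ governs $Z'$.
\end{proposition}

\begin{proof}
Write $C=C(Y)$. By symmetry, let $Z=(P,Q)$ and $Z'=(P',Q)$. Since $C\subseteq C(Z)$,
Prop.~\ref{prop:frames}(1) shows that $P\To_CP'$ and that the relation
\[
D=\rho(P')\cup\rho(Q)\cup C
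\]
is acyclic. The relation $\To_C$ is confluent and $P_Y$ is $C$-irreducible, so
$P'\To_C^*P_Y$. We still have $Q\To_C^*Q_Y$. It remains to prove $C\subseteq C(Z')$.

The first of these two derivations is valid in the smaller frame $\rho(Q_Y)$, and the
second in the smaller frame $\rho(P_Y)$. Their results are irreducible in those frames.
Prop.~\ref{prop:frames}(2) therefore gives
\begin{equation}\label{eq:circular}
\rho(P_Y)\subseteq(\rho(P')\cup\rho(Q_Y))^+,\qquad
\rho(Q_Y)\subseteq(\rho(Q)\cup\rho(P_Y))^+ .
\end{equation}
These inclusions refer to each other, but acyclicity makes the recursion well founded.
For $(m,m')\in D$, let $\ell(m,m')$ be the length of a longest $D$-chain from $m$ to
$m'$. We show by induction on $\ell$ that every pair in $\rho(P_Y)\cup\rho(Q_Y)$ lies
in $C(Z')$.

Let $(m,m')\in\rho(P_Y)$. By \eqref{eq:circular}, there is a chain from $m$ to $m'$
whose links lie in $\rho(P')\cup\rho(Q_Y)\subseteq D$. If it has one link, that link
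lies in $\rho(P')$ by \eqref{eq:disjoint}. If it has several links, each has a smaller
value of $\ell$ than $(m,m')$. Its links in $\rho(Q_Y)$ then lie in $C(Z')$ by
induction, and its links in $\rho(P')$ do so by definition. In either case
$(m,m')\in C(Z')$. A pair in $\rho(Q_Y)$ is treated in the same way, using the second
inclusion. Taking transitive closures gives $C\subseteq C(Z')$.
\end{proof}

\begin{proposition}\label{prop:backward}
If $Y$ governs $Z'$ and $Z\To Z'$, then $Y$ governs $Z$.
\end{proposition}

\begin{proof}
Again let $Z=(P,Q)$ and $Z'=(P',Q)$. Choose a $\rho(Q)$-irreducible $N$ with
$P'\To^*_{\rho(Q)}N$. By Prop.~\ref{prop:forward}, $Y$ governs $(N,Q)$.
Prop.~\ref{prop:frames}(2), applied to $P\To^*_{\rho(Q)}N$, now gives
\[
C(Y)\subseteq C(N,Q)\subseteq C(Z).
\]
By Prop.~\ref{prop:frames}(1), we have $P\To_{C(Y)}P'$. Hence $P\To^*_{C(Y)}P_Y$, and
the condition on $Q$ is unchanged.
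\end{proof}

\begin{proposition}\label{prop:separated}
The relation $\To$ is confluent on separated diagrams.
\end{proposition}

\begin{proof}
Take two reducts of a separated diagram $Z$. By Prop.~\ref{prop:normalising}, they have
irreducible reducts $Y$ and $Y'$. By Prop.~\ref{prop:backward}, $Y$ governs $Z$, and so
it governs $Y'$ by Prop.~\ref{prop:forward}. Symmetrically, $Y'$ governs $Y$. Hence
$C(Y)=C(Y')$, and in this frame the parts of $Y'$ rewrite to those of $Y$. The parts of
$Y'$ are irreducible in this frame, so $Y'=Y$. The equality persists when we forget the
distinct labels of the markers.
\end{proof}

We can now remove the markers.

\begin{theorem}[Modularity]\label{thm:main}
The sum of two connected, confluent and normalising systems is connected, confluent
and normalising. If both systems are terminating, so is their sum.
\end{theorem}

\begin{proof}[Proof of confluence]
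On separated diagrams, $\To$ is confluent by Prop.~\ref{prop:separated}. By
Prop.~\ref{prop:markers}(2) and (4) and the Hindley--Rosen lemma, the union of $\To$
and $\rhd$ is confluent. Let $G\To^*H_1$ and $G\To^*H_2$. By
Prop.~\ref{prop:markers}(3), $H_1^\bullet$ and $H_2^\bullet$ are reducts of $G^\bullet$
under this union. They have a common reduct $X$, and $H_i\To^*|X|$ by
Prop.~\ref{prop:markers}(1).

\smallskip\noindent\textit{Proof of normalisation.}
Rewrite $G^\bullet$ to a $\To$-irreducible diagram, using
Prop.~\ref{prop:normalising}. If the result has two consecutive markers, erase them and
repeat. The number of markers decreases, so we reach a diagram $X$ that is irreducible
for both relations. Then $X=|X|^\bullet$. By Prop.~\ref{prop:markers}(1) and (3), $|X|$
is an irreducible reduct of $G$.

Connectedness is immediate, and termination is Prop.~\ref{prop:termination}.
\end{proof}

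\begin{corollary}
Let two props be presented by connected, confluent and normalising systems. Then both
embed in their coproduct. If the systems are finite and their structural equations
preserve the number of hyperedges, the coproduct has a decidable word problem.
\end{corollary}

\begin{proof}
Two diagrams over $\Sigma_1$ that are equivalent in the sum have a common reduct, and
only $\cR_1$ can be used to reach it. The same holds for $\Sigma_2$. Under the further
assumptions, classes modulo the structural equations are finite and computable. So the
steps from a diagram can be listed, and a breadth-first search finds its normal form.
\end{proof}

\section{An Undecidable Sum}\label{sec:undec}

We now show that neither connectedness nor normalisation can be dropped, even for just
one summand. We build a connected system $\cT$ with two modes of computation, each of
which can be blocked by a path. Either mode alone is deterministic. If both are
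available at once, a further rule erases the computation. This makes $\cT$ confluent.
The second summand will offer the two modes in turn, but never together.

Fix a finite monoid presentation, with alphabet $A$, whose word problem is
undecidable~\cite{Post}. Write $\ew$ for the empty word. Let $I$ be the following
finite set of \textbf{instructions} $(p,r;p',r')$:
\[
(a,\ew;\ \ew,a)\ \text{ for each }a\in A,\qquad
(\ew,u;\ \ew,v)\ \text{ for each defining relation }u=v.
\]
An instruction changes a pair of words $(ps,rw)$ into $(p's,r'w)$. A pair $(s,w)$
represents the word obtained by reversing $s$ and appending $w$. Instructions preserve
the monoid element represented. Used in both directions, they move the division point
freely and apply the defining relations there. Hence they connect $(\ew,w)$ to
$(\ew,w')$ exactly when $w=w'$ in the monoid.

The signature of $\cT$ has a \textbf{cell} $1\to1$ for each element of $A\sqcup I$,
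two \textbf{heads} $q,d\colon3\to3$, and a \textbf{probe} $b\colon2\to0$. For words
$s,w,h$ of cells, let $q(s,w,h)$ be the head $q$ with these three chains feeding its
sources, first letters next to the head. The first target of a head is its
\textbf{signal}. A superscript $1$ means that its second target feeds the first source
of a probe, called probe $1$. A superscript $2$ means the same for its third target and
probe $2$. All remaining wires form the interface, in a fixed order. The same notation
applies to $d$. The rules of $\cT$ are
\begin{align*}
q^{1}(p,r,\iota)&\multimap q^{1}(p',r',\ew)
  &&\text{for }\iota=(p,r;p',r')\in I, \tag{execute}\\
q^{2}(\ew,\ew,\iota)&\multimap q^{2}(\ew,\ew,\ew)
  &&\text{for }\iota\in I, \tag{skip}\\
q^{12}(\ew,\ew,\ew)&\multimap d^{12}(\ew,\ew,\ew), \tag{stop}
\end{align*}
together with the \textbf{cleaning} rules, each of which deletes one cell that directly
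feeds a source of $d$. The systems in this section have no structural equations.

\begin{proposition}\label{prop:T}
The system $\cT$ is connected, terminating and confluent.
\end{proposition}

\begin{proof}
Connectedness is clear. Each displayed rule decreases the total number of instruction
cells and heads $q$. A cleaning rule does not increase this number and decreases the
number of cells. So $\cT$ terminates.

The \emph{state} of a head in a diagram consists of its label and the three maximal
chains of cells feeding it. No cell belongs to the states of two heads. The
\emph{skeleton} of the diagram is obtained by erasing these cells and forgetting the
difference between $q$ and $d$. A step changes the state of one head and preserves the
skeleton.

Say that probe $i$ of a head is \emph{free} if it is present and no path leads from the
head to its second source. This depends only on the skeleton. Every output of a
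left-hand side is a target of its head. A path from there to one of the three chains
would close a cycle. Hence a match is unblocked exactly when all the probes it contains
are free.

The heads therefore evolve independently, and it suffices to prove confluence for one
of them. A head $d$ always reduces to the state $d(\ew,\ew,\ew)$. If a head $q$ has at
most one free probe, then at most one rule applies in each state. If it has two free
probes, then every state it can reach reduces to $d(\ew,\ew,\ew)$ by stopping and
cleaning.
\end{proof}

For the second summand, take generators $c\colon0\to2$, $x,y\colon2\to1$,
$e\colon1\to0$ and $t\colon0\to0$. Consider the connected diagrams of type $1\to2$
\[
J_0=(\id\otimes c);(x\otimes\id),\qquad J_1=(c\otimes\id);(\id\otimes y).
\]
The input of $J_0$ reaches only its first output, and the input of $J_1$ reaches only
its second output. Let $\cS$ have the three rules
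\[
J_0\multimap t\otimes J_1,\qquad
t\otimes x\multimap t\otimes t\otimes e\otimes\id,\qquad
t\otimes t\otimes y\multimap t\otimes t\otimes\id\otimes e .
\]
The first rule creates a path. The other two are disconnected, and they act only when
a second copy of $x$ or $t$ is present somewhere. In this way $\cS$ escapes the argument
of Thm.~\ref{thm:paths}.

\begin{proposition}\label{prop:S}
The system $\cS$ is terminating and confluent.
\end{proposition}

\begin{proof}
Write $\#g$ for the number of occurrences of $g$. Each step decreases $2\#x+\#y$ and
preserves $n=\#t+\#x$. Let $\widetilde G$ be obtained from $G$ by replacing every $x$ by
$t\otimes e\otimes\id$ and every $y$ by $\id\otimes e$. Both $J_0$ and $t\otimes J_1$
become $t\otimes e\otimes c$, so every step preserves $\widetilde G$.

If $n\le1$, the last two rules never apply, and at most one step with the first rule is
possible. Suppose that $n\ge2$. The result of any step contains a $t$. Matches of the
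last two rules are never blocked. So we can remove every $x$ by the second rule, which
leaves $n$ copies of $t$, and then remove every $y$ by the third. Thus every proper
reduct of $G$ reduces to $\widetilde G$.
\end{proof}

Finally, let $\cS'$ have the two rules $J_0\multimap J_1$ and $J_1\multimap J_0$. It is
connected. It is confluent because every step can be undone, but it is not normalising.

\begin{theorem}\label{thm:undecidable}
The finite systems $\cT$, $\cS$ and $\cS'$ have the following properties.
\begin{enumerate}
\item The systems $\cT$ and $\cS$ are terminating and confluent, with word problems
decidable in polynomial time. The word problem of $\cT+\cS$ is undecidable.
\item The systems $\cT$ and $\cS'$ are connected and confluent, with decidable word
problems. The word problem of $\cT+\cS'$ is undecidable.
\end{enumerate}
Neither sum is confluent.
\end{theorem}

\begin{proof}
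A step adds a bounded number of hyperedges. The counts in Prop.~\ref{prop:T} and
Prop.~\ref{prop:S} thus show that derivations of $\cT$ and of $\cS$ have linear length.
Steps can be found in polynomial time. Diagrams can also be compared in polynomial
time, since an isomorphism of a connected component is determined by the image of one
hyperedge. So comparing normal forms solves both word problems in polynomial time. The
rules of $\cS'$ preserve the number of hyperedges, so its word problem is decidable by
exhaustive search.

We treat the two sums together. For $j\in\{0,1\}$, $s,w\in A^*$ and $h\in I^*$, define a
diagram $W_j(s,w,h)\colon3\to0$ as follows. Start with $q^{12}(s,w,h)$. Feed its signal
into $J_j$, and feed output $i$ of $J_j$ into the second source of probe $i$, for
$i=1,2$. In the case of $\cS$, add one copy of $t$ when $j=1$.

In $W_0$ only probe $2$ is free, and in $W_1$ only probe $1$ is free. So (skip) is
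unblocked in $W_0$, (execute) is unblocked in $W_1$, and (stop) is blocked in both. The
match of $J_j$ is unblocked, since its outputs end in probes. In particular
$W_0(s,w,h)\To W_1(s,w,h)$.

This family of diagrams is closed under steps in both directions. Indeed, none of them
contains $d$, and all have $\#t+\#x\le1$. This excludes cleaning, backward uses of
(stop), and the two disconnected rules in either direction. The remaining steps change
$j$, or use (execute) or (skip) forwards or backwards. They stay in the family and
preserve the monoid element represented by $(s,w)$.

Conversely, every instruction $\iota=(p,r;p',r')$ is realised by
\begin{align*}
W_0(ps,rw,\ew)\ \Leftarrow\ W_0(ps,rw,\iota)\ &\To\ W_1(ps,rw,\iota)\\
&\To\ W_1(p's,r'w,\ew)\ \Leftarrow\ W_0(p's,r'w,\ew).
\end{align*}
Hence $W_0(\ew,w,\ew)$ and $W_0(\ew,w',\ew)$ are equivalent exactly when $w=w'$ in the
monoid. Both word problems are therefore undecidable.

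Steps of one summand do not affect the counts for the other. So in either sum the
reducts of a diagram have bounded size and can be listed. If the sum were confluent,
searching for a common reduct would decide its word problem.
\end{proof}

\section{A Criterion for Terminating Systems}\label{sec:criterion}

For terminating systems, the interference between disjoint rewrites can be detected
rule by rule. In this section systems have no structural equations.

\begin{definition}
A system is \textbf{path-reducing} if for every rule $L\multimap R$ there is a
derivation $R\To^*R'$ with $\pi(R')\subseteq\pi(L)$.
\end{definition}

Every left-connected system is path-reducing. For a finite terminating system the
property is decidable, since a right-hand side has finitely many reducts.

\begin{proposition}\label{prop:disjoint}
In a path-reducing system, two steps from a diagram $G$ whose matches share no hyperedge
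are joinable.
\end{proposition}

\begin{proof}
Let the rules be $L_1\multimap R_1$ and $L_2\multimap R_2$, and choose $R'_1,R'_2$ as in
the definition. Write $G=A;(\id\otimes L_1);B$. The first step can be continued to
$A;(\id\otimes R'_1);B$. A path blocking $L_2$ in this diagram would give one in $G$,
because $\pi(R'_1)\subseteq\pi(L_1)$. So we can go on to replace $L_2$ by $R_2$ and then
by $R'_2$. The result is $G$ with both $L_i$ replaced by $R'_i$. By symmetry it is also
reached after the second step.
\end{proof}

\begin{corollary}
A connected terminating system is confluent if and only if it is path-reducing and
every two steps from a common diagram whose matches share a hyperedge are joinable.
\end{corollary}

\begin{proof}
If the system is confluent, take $R'$ to be the normal form of $R$ and apply
Cor.~\ref{cor:least} to $L$. The converse follows from Prop.~\ref{prop:disjoint} and
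Newman's lemma.
\end{proof}

Thus, after one test per rule, only overlaps in hyperedges have to be examined, as in
the left-connected case~\cite{Matsui}. These overlaps must still be joinable in every
context, which is what the path extensions of~\cite{SDRT3} are designed to check.

For arbitrary left-hand sides, the same test determines the behaviour under sums. Let
$\cK$ be the system with generators $c,c'\colon0\to2$ and $k\colon2\to0$ and the single
rule $K\multimap K'$, where
\[
K=(\id\otimes c);(k\otimes\id),\qquad K'=(\id\otimes c');(k\otimes\id).
\]
It is connected, terminating and path-reducing, and distinct matches are disjoint.
Hence it is confluent.

\begin{theorem}\label{thm:criterion}
For a terminating and confluent system $\cR$, not necessarily connected, the following
are equivalent.
\begin{enumerate}
\item $\cR$ is path-reducing.
\item $\cR+\cR'$ is confluent for every terminating, confluent and path-reducing $\cR'$.
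\item $\cR+\cR'$ is confluent for every terminating, confluent and connected $\cR'$.
\item $\cR+\cK$ is confluent.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let $\cR'$ be as in (2). The sum is path-reducing, and it terminates by
Prop.~\ref{prop:termination}. Two steps of the same summand are joinable, since the
hyperedges of the other summand are inert for it. Two steps of different summands are
joinable by Prop.~\ref{prop:disjoint}. Newman's lemma gives (2). By the preceding
corollary (2) implies (3), and (3) clearly implies (4).

Suppose that (1) fails. Then there are a rule $L\multimap R$ and a pair
$(i,j)\in\pi(N)\setminus\pi(L)$, where $N$ is the normal form of $R$. For a diagram $G$
of the same type as $L$, let $G\star K$ be obtained by wiring output $j$ of $G$ to the
input of $K$, and the output of $K$ to input $i$ of $G$. Define $G\star K'$ likewise.
Since $\pi(K)=\pi(K')=\emptyset$, these are acyclic, and their $\cR$-steps are exactly
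those of $G$. The match of $K$ in $G\star K$ is blocked exactly when $(i,j)\in\pi(G)$.
Therefore
\[
L\star K\To^*N\star K\qquad\text{and}\qquad L\star K\To L\star K'\To^*N\star K'
\]
end in two different irreducible diagrams. So (4) fails.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For connected normalising systems, confluence over all extensions of the signature can
be checked one summand at a time, although convex rewrites interact at a distance. The
reason is that a connected confluent system cannot retain a new path in a normal form.
Without connectedness, or without normalisation, the same interaction is strong enough
to make the word problem of a sum undecidable.

Our exact criterion, Thm.~\ref{thm:criterion}, assumes termination, and we do not know
its analogue for systems that are only normalising. It would also be useful to treat
systems that share generators, and compositions by distributive laws~\cite{Lack}.
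Finally, Cor.~\ref{cor:least} gives a necessary condition for a prop to have a
connected, confluent and normalising presentation. Finding conditions that are also
sufficient would show where completion procedures for string diagrams can succeed.

\end{document}
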